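\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\dL}{\textsf{dL}}
\newcommand{\KeYmaeraX}{KeYmaera~X}
\newcommand{\defeq}{\mathrel{\overset{\mathrm{def}}{=}}}
\newcommand{\Amin}{A_{\min}}
\newcommand{\Amax}{A_{\max}}
\newcommand{\Bmin}{B_{\min}}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\fpos}{\widetilde{\mathrm{pos}}}
\newcommand{\corr}{\mathrm{corrDist}}
\newcommand{\fcorr}{\widetilde{\mathrm{corrDist}}}
\newcommand{\ctx}{\mathtt{ctx}}
\newcommand{\model}{\mathtt{model}}
\newcommand{\ctrl}{\mathtt{ctrl}}
\newcommand{\accelCorr}{\mathtt{accelCorr}}
\newcommand{\dyn}{\mathtt{dyn}}
\newcommand{\safeBack}{\mathtt{safeBack}}
\newcommand{\safeFront}{\mathtt{safeFront}}
\newcommand{\back}{\mathtt{back}}
\newcommand{\front}{\mathtt{front}}

\begin{document}
\title{A Short Proof of Collision Freedom\\ for the ABZ'25 Highway Car Controller}
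\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Collision Freedom for the ABZ'25 Highway}
\institute{}
\maketitle

\begin{abstract}
This article gives an elementary proof of the safety theorem of Prebet, Teuber and Platzer for the ABZ'25 highway case study.
The theorem concerns two cars on one lane, with bounded speeds and accelerations and a bounded reaction time.
It says that a guarded controller avoids collisions forever, whether its car is behind or ahead, if initially the cars and their worst-case stopping positions are safely separated.
The original proof uses \KeYmaeraX, with quantifier elimination and a clock-dependent invariant of three cases for each order of the cars.
We show that the initial separation condition is itself preserved by every control cycle.
The proof differentiates the two stopping positions and inspects the moment when the cars are closest.
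A reflection then exchanges behind and ahead.
The model and the hypotheses are unchanged, and every step can be checked by hand.
\end{abstract}

\section{Introduction}
This paper revisits the safety proof for single-lane driving in the ABZ'25 case study~\cite{ABZ}.
Prebet, Teuber and Platzer~\cite{PTP} model the problem in differential dynamic logic~\cite{Platzer08,Platzer18} (\dL).
Their main theorem shows that a controlled \emph{ego} car which starts safely separated from another car never collides with it.
Their monitors, shields and verification conditions for neural networks (NNs) all rest on this theorem.
They prove it in \KeYmaeraX~\cite{KeYmaeraX}, using invariants that restate the controller's three-case guards for the time remaining in the current control cycle.

\paragraph{Contributions.}
We prove the same theorem, for all admissible parameters, from the semantics of \dL{} and one-variable calculus.
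The proof has three ingredients:
\begin{inparaenum}[\it i)]
\item One bound on how far the ego car's stopping position can advance during a control cycle. The three cases of the guard are the three values of this bound, so the invariant needs no clock, no acceleration and no case distinction.
\item A minimum argument that derives the separation of the cars from the separation of their stopping positions, without computing the distance between the cars.
\item A reflection that reduces driving ahead to driving behind.
\end{inparaenum}

\paragraph{Related Work.}
The model, its guards and the theorem are due to Prebet et al.~\cite{PTP}, and theirs is the only earlier proof of the theorem known to us.
They also introduce the moving frame behind our reflection.
They use it to design the guard for driving ahead, and then verify that case separately.
Invariants comparing both positions and stopping positions appear in Loos, Platzer and Nistor~\cite{LPN} and in the verification of Responsibility-Sensitive Safety (RSS) by Strauss and Mitsch~\cite{SM}.
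These works have simpler guards, which assume maximal acceleration during the reaction time.
Differentiating a braking-distance margin along a trajectory is familiar from barrier functions~\cite{AGT}.
The closest precursor of our minimum argument is the RSS observation that, under worst-case manoeuvres, two cars are closest either initially or at standstill~\cite[Lemma~2]{RSS}.
Hasuo~\cite{Hasuo} spells this out by comparing four patterns of velocities.
Our version applies directly to the actual motion, so it needs no reduction to a worst case.
None of these results is used in the proof.

\section{Background}
We recall the part of \dL{} needed below~\cite{Platzer08,Platzer18}.
A state assigns a real number to every variable, and \emph{hybrid programs} describe runs between states.
The assignment $x:=\theta$ gives $x$ the value of $\theta$, while $x:=*$ gives it any value.
The test $?\psi$ changes nothing and has a run only if $\psi$ holds.
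The program $x'=\theta\,\&\,\psi$ follows the differential equation for any duration, possibly zero, provided that the domain constraint $\psi$ holds throughout.
Programs are combined by sequencing $\alpha;\beta$, choice $\alpha\cup\beta$, finite repetition $\alpha^*$ and the usual conditionals.
The formula $[\alpha]\phi$ holds in a state if every run of $\alpha$ from that state ends in a state satisfying $\phi$.
A formula is \emph{valid} if it holds in all states.

\section{The \dL{} Model of the ABZ Highway Case Study}
This section restates the model of Prebet et al.~\cite[Sect.~3]{PTP}.
We give the program (Section~\ref{sec:program}), then the controller's guards (Section~\ref{sec:guards}), and finally the theorem (Section~\ref{sec:theorem}).

\subsection{The Plant and the Car Controllers}\label{sec:program}
Car $i\in\{e,o\}$ has position $x_i$, speed $v_i$ and acceleration $a_i$, where $e$ is the ego car and $o$ the other car.
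The constants are the car length $L$, the speed limit $V$, the maximal reaction time $T$, the acceleration limits $\Bmax$ and $\Amax$, and the braking $\Bmin$ and acceleration $\Amin$ that the ego car can always achieve.
Braking values are negative:
\begin{align*}
\ctx_C&\defeq T>0\land L>0\land V>0\land \Bmax\le\Bmin<0<\Amin\le\Amax,\\
\ctx&\defeq\ctx_C\land \Bmax\le a_e,a_o\le\Amax\land 0\le v_e,v_o\le V.
\end{align*}
The variable $t$ is the time, and $t_e$ records the ego car's last decision.
For an ego controller $\mathtt{c}$, the system is
\[
\model(\mathtt{c})\defeq\bigl(\ctrl_o;\ (\mathtt{c}\ \cup\ {?\,t<t_e+T});\ \accelCorr;\ \dyn\bigr)^*.
\]
We abbreviate $\model(\ctrl_e)$ to $\model$. The components are:
\[
\begin{array}{r|l}
\ctrl_o\ &\ a_o:=*;\ ?(\Bmax\le a_o\le\Amax)\\[.5em]
\ctrl_e\ &\ a_e:=*;\ ?(\Bmax\le a_e\le\Amax);\ t_e:=t;\\
&\ \mathtt{if}\ (\lnot(\safeBack\lor\safeFront))\\
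&\ \quad\mathtt{if}\ (x_e\le x_o)\ \{a_e:=*;\ ?(\Bmax\le a_e\le\Bmin)\}\\
&\ \quad\mathtt{else}\ \{a_e:=*;\ ?(\Amin\le a_e\le\Amax)\}\\[.5em]
\accelCorr\ &\ \mathtt{if}\ ((v_o=0\land a_o<0)\lor(v_o=V\land a_o>0))\ a_o:=0;\\
&\ \mathtt{if}\ ((v_e=0\land a_e<0)\lor(v_e=V\land a_e>0))\ a_e:=0\\[.5em]
\dyn\ &\ x_e'=v_e,\ v_e'=a_e,\ x_o'=v_o,\ v_o'=a_o,\ t'=1\\
&\ \quad\&\ t\le t_e+T\land 0\le v_e\le V\land 0\le v_o\le V
\end{array}
\]

\subsection{The Guards}\label{sec:guards}
\paragraph{Guard when behind.}
The guard uses two stopping positions and a correction term:
\begin{gather*}
\pos_e(a)\defeq x_e-\frac{v_e^2}{2a},\qquad
\pos_o\defeq x_o-\frac{v_o^2}{2\Bmax},\\
\corr\defeq\Bigl(1-\frac{a_e}{\Bmin}\Bigr)\Bigl(v_eT+\frac{a_e}{2}T^2\Bigr).
\end{gather*}
The formula $\safeBack$ is
\begin{align*}
&x_e+L\le x_o\land\bigl((a_e\le\Bmin\land\pos_e(\Bmin)+L<\pos_o)\\
&\quad\lor(\Bmin\le a_e\land v_e+a_eT<0\land\pos_e(a_e)+L<\pos_o)\\
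&\quad\lor(\Bmin\le a_e\land v_e+a_eT\ge0\land\pos_e(\Bmin)+\corr+L<\pos_o)\bigr).
\end{align*}

\paragraph{Guard when ahead.}
With $\tilde x_i\defeq x_i-Vt$ and $\tilde v_i\defeq v_i-V$, let
\begin{gather*}
\fpos_e(a)\defeq\tilde x_e-\frac{\tilde v_e^2}{2a},\qquad
\fpos_o\defeq\tilde x_o-\frac{\tilde v_o^2}{2\Amax},\\
\fcorr\defeq\Bigl(1-\frac{a_e}{\Amin}\Bigr)\Bigl(\tilde v_eT+\frac{a_e}{2}T^2\Bigr).
\end{gather*}
The formula $\safeFront$ is
\begin{align*}
&x_o+L\le x_e\land\bigl((\Amin\le a_e\land\fpos_o+L<\fpos_e(\Amin))\\
&\quad\lor(a_e\le\Amin\land\tilde v_e+a_eT>0\land\fpos_o+L<\fpos_e(a_e))\\
&\quad\lor(a_e\le\Amin\land\tilde v_e+a_eT\le0\land\fpos_o+L<\fpos_e(\Amin)+\fcorr)\bigr).
\end{align*}
In each guard, division by $a_e$ occurs only in the second disjunct, where the condition on the speed forces $a_e\ne0$ as long as $0\le v_e\le V$.

\subsection{The Safety Theorem}\label{sec:theorem}
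The cars start with both their positions and their stopping positions separated:
\begin{align*}
\back&\defeq x_e+L\le x_o\land\pos_e(\Bmin)+L<\pos_o,\\
\front&\defeq x_o+L\le x_e\land\fpos_o+L<\fpos_e(\Amin).
\end{align*}

\begin{theorem}[{\cite[Thm.~1]{PTP}}]\label{thm:main}
The following formulas are valid:
\begin{align}
\ctx\land\back\land t_e=t-T&\ \to\ [\model]\ x_e+L\le x_o,\label{eq:back}\\
\ctx\land\front\land t_e=t-T&\ \to\ [\model]\ x_o+L\le x_e.\label{eq:front}
\end{align}
\end{theorem}
Since $\dyn$ can stop at any moment, these formulas exclude collisions at all times.

\section{Safety Proofs}
We first cut a run into control cycles (Section~\ref{sec:cycles}).
We then show that each cycle preserves $\back$ (Section~\ref{sec:behind}) and obtain the same for $\front$ by reflection (Section~\ref{sec:ahead}).

\subsection{Control Cycles}\label{sec:cycles}
Fix a run of $\model$ from a state satisfying $\ctx\land t_e=t-T$.
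The test $t<t_e+T$ fails initially, so the first loop iteration, if there is one, executes $\ctrl_e$.
The run therefore splits into finitely many \emph{cycles}.
Each consists of one iteration that executes $\ctrl_e$ and the subsequent iterations that skip it.

Only $\dyn$ changes positions, speeds and $t$.
Within a cycle, they are thus functions of the elapsed time $s\in[0,\tau]$, where each $v_i$ is continuous and piecewise affine and $x_i'=v_i$.
We write $u$ for the value of $a_e$ right after $\ctrl_e$, and $w$ for $v_e(0)$.
Guards are always evaluated at $s=0$ with $a_e=u$.

\begin{lemma}[Control Cycles]\label{lem:cycle}
Every cycle has the following properties.
\begin{enumerate}[(C1)]
\item $\tau\le T$, $\ 0\le v_e,v_o\le V$, and $\Bmax\le v_o'\le\Amax$ on each affine piece.
\item $v_e(s)=\min(V,\max(0,w+us))$.
\item If $x_e+L\le x_o$ at $s=0$, then $u\le\Bmin$ or $\safeBack$ holds.\\
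If $x_o+L\le x_e$ at $s=0$, then $u\ge\Amin$ or $\safeFront$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(C1) The bounds on $\tau$ and on the speeds come from $t_e:=t$ and the domain constraint.
Both $\ctrl_o$ and $\accelCorr$ leave $a_o$ in $[\Bmax,\Amax]$.

(C2) We have $v_e=w+us\in[0,V]$ until $\accelCorr$ resets $a_e$.
It does so only when $w+us$ is about to leave $[0,V]$, and $v_e$ then stays at that endpoint for the rest of the cycle.

(C3) If $x_e+L\le x_o$, then $\safeFront$ is false because $L>0$.
So either $\safeBack$ accepts the proposed acceleration or the fallback brakes.
If $x_o+L\le x_e$, then $\safeBack$ is false, so either $\safeFront$ accepts or the fallback accelerates.
\qed
\end{proof}

\subsection{Driving Behind}\label{sec:behind}
The next lemma is a statement about functions and no longer involves the program.

\begin{lemma}[One Cycle]\label{lem:step}
Assume $\ctx_C$.
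Let $v_e,v_o$ be continuous, piecewise affine functions on $[0,\tau]$ satisfying (C1) and (C2), and let $x_i'=v_i$.
Suppose that $\back$ holds at $s=0$, and that $u\le\Bmin$ or $\safeBack$ holds.
Then $\back$ holds throughout $[0,\tau]$.
\end{lemma}
\begin{proof}
Write $P(s)$ and $Q(s)$ for the values of $\pos_e(\Bmin)$ and $\pos_o$ at time $s$, and put
\[
k\defeq\max\Bigl(0,\,1-\frac{u}{\Bmin}\Bigr),\qquad
D\defeq\int_0^T\max(0,w+us)\,ds.
\]

\emph{The stopping positions stay apart.}
At all but finitely many times,
\[
Q'=\Bigl(1-\frac{v_o'}{\Bmax}\Bigr)v_o\ge0,\qquad
P'=\Bigl(1-\frac{v_e'}{\Bmin}\Bigr)v_e\le k\max(0,w+us).
\]
The first inequality follows from (C1).
The second is trivial where $v_e=0$.
Where $v_e>0$, it holds because (C2) gives $v_e'\le u$ and $v_e\le w+us$.
Since $\tau\le T$, integration yields $Q(s)\ge Q(0)$ and $P(s)\le P(0)+kD$.
Hence $P+L<Q$ holds on all of $[0,\tau]$ provided that
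\begin{equation}\label{eq:margin}
P(0)+kD+L<Q(0).
\end{equation}
This is exactly what the controller ensures:
\begin{itemize}
\item If $u\le\Bmin$, then $k=0$, and Formula~\eqref{eq:margin} is part of $\back$.
\item If $u>\Bmin$ and $w+uT<0$, then $D=-w^2/(2u)$ is the area of a triangle.
So $P(0)+kD=x_e(0)-w^2/(2u)=\pos_e(u)$, and Formula~\eqref{eq:margin} is given by the second disjunct of $\safeBack$.
\item If $u>\Bmin$ and $w+uT\ge0$, then $D=wT+uT^2/2$ is the area of a trapezoid.
So $kD=\corr$, and Formula~\eqref{eq:margin} is given by the third disjunct.
\end{itemize}

\emph{The cars stay apart.}
Let $m\in[0,\tau]$ minimise the distance $x_o-x_e$.
If $m=0$, the minimum is at least $L$ by assumption.
If $m>0$, the left derivative of the distance at $m$ is at most $0$, so $0\le v_o(m)\le v_e(m)$.
Together with $|\Bmin|\le|\Bmax|$, this gives at time $m$
\[
x_o-x_e\ =\ Q-P+\frac{v_e^2}{2|\Bmin|}-\frac{v_o^2}{2|\Bmax|}\ \ge\ Q-P\ >\ L.
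\]
In both cases $x_e+L\le x_o$ holds on all of $[0,\tau]$.
\qed
\end{proof}

\subsection{Driving Ahead}\label{sec:ahead}
Reflect the positions, speeds, commanded acceleration and constants of a cycle by
\begin{gather*}
(x_i,\ v_i,\ u)\ \mapsto\ (Vt-x_i,\ V-v_i,\ -u)=(-\tilde x_i,\ -\tilde v_i,\ -u),\\
(\Bmax,\Bmin,\Amin,\Amax)\ \mapsto\ (-\Amax,-\Amin,-\Bmin,-\Bmax),
\end{gather*}
keeping $T$, $L$ and $V$.
This preserves $\ctx_C$, the equations $x_i'=v_i$ and (C1).
It also preserves (C2), because truncation to $[0,V]$ commutes with $y\mapsto V-y$.
On substituting the reflected quantities, the terms
\[
\pos_e(\Bmin),\quad\pos_e(u),\quad\pos_o,\quad\corr,\quad v_e+uT
\]
become, in this order, the negatives of
\[
\fpos_e(\Amin),\quad\fpos_e(u),\quad\fpos_o,\quad\fcorr,\quad\tilde v_e+uT.
\]
Moreover, $x_o-x_e$ becomes $x_e-x_o$, and $u-\Bmin$ becomes $\Amin-u$.
Thus $\back$, $\safeBack$ and $u\le\Bmin$ turn into $\front$, $\safeFront$ and $u\ge\Amin$, respectively.

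\begin{proof}[of Theorem~\ref{thm:main}]
If $\back$ holds at the start of a cycle, then Lemma~\ref{lem:cycle} supplies the hypotheses of Lemma~\ref{lem:step}, so $\back$ holds throughout that cycle.
If $\front$ holds at the start of a cycle, then Lemma~\ref{lem:cycle} supplies these hypotheses for the reflected cycle, so $\front$ holds throughout the original one.
By induction on the number of cycles, whichever of $\back$ and $\front$ holds initially still holds at the end of the run.
Their first conjuncts are the postconditions of Formulas~\eqref{eq:back} and~\eqref{eq:front}.
\qed
\end{proof}

\section{Safeguarding Neural Control}
Prebet et al.\ transfer Formula~\eqref{eq:back} to a control envelope $\ctrl_{\mathrm{NN}}$ for NNs by a refinement proof~\cite[Sect.~4.1]{PTP}.
This envelope assigns three auxiliary variables, which stand for the NN's outputs, and chooses $a_e$ accordingly.
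It then tests
\begin{align*}
&(x_e\le x_o\land\Bmax\le a_e\le\Bmin)\lor(x_e\ge x_o\land\Amin\le a_e\le\Amax)\\
&\quad\lor\safeBack\lor\safeFront
\end{align*}
and sets $t_e:=t$.
Our proof covers it without a refinement step.

\begin{corollary}
Formulas~\eqref{eq:back} and~\eqref{eq:front} remain valid with $\model(\ctrl_{\mathrm{NN}})$ in place of $\model$.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:main} uses only three facts about the ego controller: it sets $t_e:=t$, it changes no other variable of the model except $a_e$, and it ensures (C3).
The first two hold for $\ctrl_{\mathrm{NN}}$ by construction.
The third follows from the test above, because $L>0$.
\qed
\end{proof}
As in~\cite{PTP}, a concrete NN inherits this guarantee only if its actions pass the test.

\section{Comparison with the Mechanised Proof}
The original development consists of four proofs: for each order of the cars, one shows that the clock-dependent guard is invariant under $\dyn$, and one treats the loop.
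Their tactics have sizes 48, 97, 84 and 110, and all four call quantifier elimination~\cite[App.~A]{PTP}.
There, the three-case guard has to be re-established after every iteration, including those in which the ego car does not react.
Here, the guard is read once per cycle, as the single inequality~\eqref{eq:margin}, and only one order of the cars is analysed.
The remaining calculations are two derivatives, the areas of a triangle and a trapezoid, and one comparison of braking distances.
Our argument works with the semantics of \dL{} and has not been mechanised, so we make no claim about the size of a corresponding derivation in \KeYmaeraX.

\end{document}
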